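# Optimal Policies for Multi-Armed Bandits Limited by a Network of Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budget-limited bandit, the agent builds a single solution of a packing problem, one irrevocable pull at a time, while learning its objective. General guarantees for this problem require every budget to be large. We determine the minimax regret against the integer optimum when there are many budgets, of arbitrary sizes. The answer depends on the graph that records which pulls compete for a resource. For every graph and any fixed number of arms, we characterise the regret up to logarithmic factors by an isoperimetric parameter. For every bounded-degree graph, we give a second characterisation that applies when logarithmically many global knapsack constraints are added. With $n$ opportunities to pull, the regret is of order $n^{1/2}$ on planar networks, $n^{4/7}$ on the three-dimensional lattice and $n^{2/3}$ on bounded-degree expanders. With $K$ arms on the lattice of dimension $D\ge2$, it is of order $K^{D/(3D-2)}n^{(2D-2)/(3D-2)}$.

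## 1 Introduction

In the multi-armed bandit (MAB) problem of Robbins (1952), an agent repeatedly chooses among $K$ arms with unknown mean rewards. A poor choice costs one reward and leaves all later choices open. The best worst-case regret over $n$ pulls is then of order $\sqrt{Kn}$.

Tran-Thanh *et al.* (2010, 2012) studied a model in which pulls have known costs and draw on one budget. The best policy with known means solves an integer knapsack problem, and they measured regret against that solution. Their algorithm KUBE repeatedly approximates the residual knapsack problem, with upper confidence bounds as values, and pulls a random member of the result. However, they also proved logarithmic regret for a fractional version, which simply ranks arms by reward per unit cost. With one large budget, therefore, the integer structure does not affect the order of the regret.

Their motivating application, a wireless sensor network, has many small budgets. Each node has a battery, and each channel is shared by a few neighbours. A pull made for the sake of learning may then rule out good actions nearby. This raises the general question behind their work: *how much does it cost to learn the objective of a packing problem while committing to its solution?*

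Later results do not cover this regime. For bandits with knapsacks, Badanidiyuru *et al.* (2018) obtain regret $\tilde O(\sqrt{m\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{m/B})$. Here $m$ is the number of actions, and $B$ is the smallest budget when costs are at most one. For linear models, Agrawal and Devanur (2016) obtain a bound proportional to $1+\mathrm{OPT}/B$. Both are vacuous when $B=1$. The logarithmic bounds of Flajolet and Jaillet (2015) concern budgets that grow in proportion to one another. In combinatorial and graphical bandits (Amin *et al.* 2011; Kveton *et al.* 2014; Sankararaman and Slivkins 2018), the agent chooses a fresh combinatorial solution in every round, whereas ours has only one.

We answer the question in terms of a graph $G$ whose vertices are the opportunities to pull and whose edges record competition for resources. Our contributions are:

* For **every graph** and fixed $K$, the minimax regret is $\tilde\Theta(\rho(G))$, where $\rho$ is an isoperimetric parameter defined in Section 3.
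* For **every bounded-degree graph** and fixed $K$, if the pulls also share $2\lceil\log_2(n+1)\rceil$ global budgets, the minimax regret is
$$\tilde\Theta\Big(\sqrt n+\min_{X\subseteq V}\big\{\mathrm{tw}(G-X)+(n|X|)^{1/3}\big\}\Big),$$
where $\mathrm{tw}$ denotes treewidth. Two global budgets can already raise the regret by a power of $n$.
* On lattices and bounded-degree planar graphs, we find the optimal dependence on both $K$ and $n$, for any fixed number of global budgets. The standard rate $\sqrt{Kn}$ holds in two dimensions and fails in three.

Our policies retain KUBE's optimistic re-solving, but commit to a whole region of the solution at once. We borrow confidence bounds from Auer *et al.* (2002) and information doubling from Abbasi-Yadkori *et al.* (2011). Discarding separators goes back to Lipton and Tarjan (1980), and rounding along linear dependences is as in Beck and Fiala (1981). Decompositions into disjoint subgraphs of large treewidth were studied by Chekuri and Chuzhoy (2013). A related trade-off between boundaries and sample size arises in cluster-randomised experiments (Leung 2022).

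Section 2 gives the model and Section 3 the algorithms. Section 4 proves the upper and lower bounds, and Section 5 evaluates them on particular networks. Section 6 concludes.

## 2 Model Description

Let $G=(V,E)$ be a graph on $n$ vertices, called *sites*. There are $K$ arms, where $2\le K\le n$. Arm $i$ gives independent rewards from an unknown distribution on $[0,1]$ with mean $\mu_i$.

Each site offers finitely many *actions*. An action pulls a specified arm and consumes known non-negative amounts of some resources. Each resource has a known budget and is of one of two kinds:

* A *local* resource can be consumed only at a set of pairwise adjacent sites. There may be any number of these.
* A *global* resource can be consumed anywhere. There are at most $d$ of these.

A set of actions is *feasible* if it has at most one action per site and respects every budget. The agent takes actions one at a time, in any order, and observes each reward. It may stop at any time, and the set of actions taken must be feasible.

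Every bounded packing integer program has this form: use one site for each unit of each variable, and declare any $d$ constraints global. The model of Tran-Thanh *et al.* (2012), with budget $B$ and smallest cost $c_{\min}$, has $\lfloor B/c_{\min}\rfloor$ identical sites, no edges and $d=1$.

Write $\mu(x)$ for the total mean reward of a set $x$ of actions. If a policy takes the set $x^{\mathrm{out}}$, its regret is
$$\max_{x\text{ feasible}}\mu(x)-\mathbf E\,\mu(x^{\mathrm{out}}).$$
The *minimax regret* is
$$R^*(G,K,d)=\sup_{\text{actions, costs, budgets}}\ \inf_{\text{policies}}\ \sup_{\text{reward distributions}}\text{regret}.$$

For $S\subseteq V$, let $\partial S$ be the set of sites outside $S$ with a neighbour in $S$. Let $x|_S$ be the part of $x$ located in $S$. We often use the following *gluing property*. If two sets of actions each respect the local budgets, and they occupy disjoint site sets with no edge between them, then their union respects the local budgets. This holds because no local resource is used by both.

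Throughout, $\ell=\lceil\log_2(n+1)\rceil$, and $\tilde O,\tilde\Theta$ hide powers of $\ell$.

## 3 The Algorithms

### 3.1 Rigid Sets and Treewidth

To use an arm at $w$ sites while risking a loss of only $r$, the agent needs about $(w/r)^2$ samples of it. It would like to collect them in a region whose boundary also costs at most $r$. The following definition describes when this is impossible.

**Definition.** For real $r>0$, a set $W\subseteq V$ is *$r$-rigid* if $|W|\ge2r$ and no $S\subseteq V$ satisfies both
$$|\partial S|\le r\qquad\text{and}\qquad (|W|/r)^2\le|S\cap W|\le|W|/2. \tag{1}$$
Let $\rho(G)$ be the supremum of the $r$ for which an $r$-rigid set exists.

The set $V$ is always $(\sqrt n/2)$-rigid, so $\rho(G)\ge\sqrt n/2$. Our second parameter is
$$\omega(G)=\sqrt n+\min_{X\subseteq V}\big\{\mathrm{tw}(G-X)+(n|X|)^{1/3}\big\},$$
where the empty graph has treewidth zero.

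Treewidth does not increase on passing to a subgraph. We use two further facts about a non-empty graph $H$ (Robertson and Seymour 1986; Reed 1997; see Harvey and Wood 2017).

* **(F1)** Some set of at most $\mathrm{tw}(H)+1$ vertices can be removed so that every remaining component has at most $|V(H)|/2$ vertices.
* **(F2)** Some set $Y$ of $\mathrm{tw}(H)+1$ vertices is *well linked*: any two disjoint subsets of $Y$ of equal size $k$ are joined by $k$ vertex-disjoint paths in $H$.

Apply (F1) recursively, listing the components one after another and the separator last. We call the result a *dissection order*. The outside neighbours of a prefix lie in at most one separator from each level of the recursion. If $|V(H)|\le n$, there are therefore at most $(\mathrm{tw}(H)+1)\ell$ of them.

### 3.2 Patch KUBE

Both algorithms work in rounds. They maintain a set $T$ of *open* sites and the vector $b$ of residual global budgets. Let $n_i$ be the number of pulls of arm $i$ before the current round, and let $\hat\mu_i$ be their average, or zero if $n_i=0$. Put
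$$\beta=\sqrt{\ln(2n^3)},\qquad U_i=\min\big\{1,\ \hat\mu_i+\beta(1+n_i)^{-1/2}\big\}.$$
Write $U(x)$ for the value of $x$ when the $U_i$ replace the means.

> **Algorithm 1.** Start with $T=V$. While $T$ is non-empty:
> 1. Find a *plan* $x$ maximising $U(x)$ among the feasible sets on $T$ with global budgets $b$.
> 2. Select a region $S\subseteq T$.
> 3. Take the actions $x|_S$ and subtract their global costs from $b$.
> 4. Remove $S\cup\partial S$ from $T$.

The gluing property shows that the actions taken are feasible. The two algorithms differ only in step 2.

Set $s_v=(1+n_i)^{-1/2}$ if the plan pulls arm $i$ at $v$, and $s_v=0$ if it does nothing there. The *uncertainty* and the *information* of a region are
$$L(S)=\sum_{v\in S}s_v,\qquad I(S)=\sum_{v\in S}s_v^2.$$

*Patch KUBE* is for $d=0$. It sets $r=2\rho(G)$ and selects its region as follows.

> Start with $S=T$. For $1\le j\le\ell$, let $W_j=\{v\in S:s_v\ge2^{-j}\}$. While some $j$ has $|W_j|\ge2^{j+1}r$, find a set $S'$ satisfying (1) for $W=W_j$, replace $S$ by $S\cap S'$, and update the $W_j$.

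The set $S'$ exists because no set is $r$-rigid.

### 3.3 Block KUBE

A global budget links distant sites, so isolating a region is no longer enough. *Block KUBE* therefore chooses its region at random.

Suppose that $G$ has maximum degree at most $\Delta$, and fix $X\subseteq V$. Call an edge *long* if it meets $X$, and *short* otherwise. Order $V$ by a dissection order of $G-X$, followed by $X$. There are at most $\Delta|X|$ long edges. Every position in the order is crossed by at most
$$\tau=\Delta(\mathrm{tw}(G-X)+1)\ell$$
short edges. Put $q=\max\{1,(K|X|)^{2/3}n^{-1/3}\}$.

> Scan $T$ in order, ending a *block* whenever its information reaches $1$. This partitions $T$ into intervals $P_1,\dots,P_k$, with $I(P_j)\le2$ for all $j$ and $I(P_j)\ge1$ for $j<k$. If $k\le q$, select $S=T$. Otherwise select a uniformly random block.

Our results concern regret rather than running time. Step 1 is the offline packing problem, which may be NP-hard, although it is solved only $O(K\ell)$ times in expectation. We also make no efficiency claim for finding $S'$, $X$ or the order.

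## 4 Performance Analysis

We begin with local budgets.

**Theorem 1 (Main result 1).** *For every graph $G$ and $d=0$, the regret of patch KUBE is $O(K\rho(G)\ell^3)$.*

Let $\mathrm{opt}(T,b)$ be the best mean reward of a feasible set on $T$ with global budgets $b$. If a round changes $(T,b)$ to $(T',b')$, define its *loss* as
$$\mathrm{opt}(T,b)-\mu(x|_S)-\mathrm{opt}(T',b').$$
Losses are non-negative by gluing. Their sum telescopes, is at most $n$, and has expectation equal to the regret.

Call a round *good* if $0\le U_i-\mu_i\le2\beta(1+n_i)^{-1/2}$ for every $i$ at its start. Call it *informative* if $I(S)\ge1$. The first lemma applies to both algorithms.

**Lemma 2.** *The regret is at most $1$ plus the expected total loss of the good rounds. At most $K\ell$ rounds are informative. In a good round,*
$$\mathrm{opt}(T,b)-\mu(x)\le2\beta L(T). \tag{2}$$

*Proof.* By Hoeffding's inequality, the average of the first $m\ge1$ rewards of an arm differs from its mean by more than $\beta/\sqrt{1+m}$ with probability at most $2e^{-\beta^2}=n^{-3}$. A union bound over the arms and over $m\le n$ shows that all rounds are good with probability at least $1-1/n$. The complementary event contributes at most $1$.

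If a round pulls each arm $i$ exactly $m_i$ times, it multiplies $\prod_i(1+n_i)$ by
$$\prod_i\Big(1+\frac{m_i}{1+n_i}\Big)\ge1+I(S).$$
The product $\prod_i(1+n_i)$ starts at $1$ and never exceeds $(1+n)^K\le2^{K\ell}$. This bounds the number of informative rounds.

Finally, if $y$ attains $\mathrm{opt}(T,b)$, then $\mu(y)\le U(y)\le U(x)\le\mu(x)+2\beta L(T)$. ∎

The next lemma shows that the loss from committing to a region depends only on its own boundary and uncertainty.

**Lemma 3.** *If $d=0$, the loss of a good round is at most $2|T\cap\partial S|+2\beta L(S)$.*

*Proof.* Put $Z=T\cap\partial S$, so that $T$ is the disjoint union of $S$, $Z$ and $T'$. Restricting an optimal solution gives
$$\mathrm{opt}(T)\le\mathrm{opt}(S)+|Z|+\mathrm{opt}(T').$$
Let $y$ attain $\mathrm{opt}(S)$. By gluing, $y\cup x|_{T'}$ is feasible. Since $x$ maximises $U$, we have $U(y)\le U(x|_S)+|Z|$. Hence
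$$\mathrm{opt}(S)\le U(y)\le\mu(x|_S)+2\beta L(S)+|Z|.$$
Combining the two displays proves the lemma. ∎

**Lemma 4.** *The region selected by patch KUBE satisfies $|T\cap\partial S|\le r\ell^2$ and $L(S)\le1+2r\ell$. Moreover, either $S=T$ or $I(S)\ge1$.*

*Proof.* No $W_j$ ever grows, and an iteration that uses $j$ at least halves $|W_j|$. There are thus at most $\ell^2$ iterations. Initially $T\cap\partial S$ is empty. Since $\partial(S\cap S')\subseteq\partial S\cup\partial S'$, each iteration adds at most $r$ sites to it.

Every $s\in[0,1]$ satisfies
$$s\le2^{-\ell}+\sum_{j=1}^{\ell}2^{-j}\mathbf 1\{s\ge2^{-j}\}.$$
On termination, $2^{-j}|W_j|<2r$ for all $j$. Summing over $S$ gives the bound on $L(S)$.

If there was an iteration, consider the last one, and let $W_j$ be the set it used. The final region contains at least $(|W_j|/r)^2\ge4^{j+1}$ sites with $s_v\ge2^{-j}$. So $I(S)\ge4$. ∎

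*Proof of Theorem 1.* By Lemmas 2 and 4, there are at most $K\ell+1$ rounds. By Lemmas 3 and 4, each good round loses at most $2r\ell^2+2\beta(1+2r\ell)=O(\rho(G)\ell^2)$. ∎

We now allow global budgets, with no condition on their sizes or on the costs.

**Theorem 5 (Main result 2).** *If $G$ has maximum degree at most $\Delta$, then for every $X\subseteq V$ the regret of block KUBE is*
$$O_\Delta\Big((d+1)\,\ell^3\Big[\sqrt{Kn}+K\,\mathrm{tw}(G-X)+(Kn|X|)^{1/3}\Big]\Big).$$
*In particular, $R^*(G,K,d)=O_\Delta\big((d+1)K\omega(G)\ell^3\big)$.*

The selected block may consume a global resource that the true optimum needs elsewhere. We show that this can be repaired by following the plan on some further blocks, and that on average few are needed.

**Lemma 6.** *In a good round with $k>q$ blocks, the loss averaged over the selected block is at most*
$$(d+2)\Big[\frac{2\beta L(T)+4\Delta|X|}{k}+(\ell+6)\tau+1\Big].$$

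*Proof.* Let $y$ attain $\mathrm{opt}(T,b)$, and let $c(\cdot)\in\mathbb R^d$ denote global cost. For $v\in P_l$, define
$$g_v=\big(c(x|_v)-c(y|_v),\ \mu(x|_v)-\mu(y|_v)\big)\in\mathbb R^{d+1},$$
$$u_v=\#\{\text{long edges at }v\}+2\tau/|P_l|.$$
For $t:T\to[0,1]$, write $g(t)=\sum_vt_vg_v$ and $u(t)=\sum_vt_vu_v$. We identify sets with their indicator functions. Think of $t_v$ as the proportion of $x$, rather than $y$, used at $v$.

*Step 1: a fractional repair.* The all-ones vector belongs to the cone
$$\Big\{a\in\mathbb R^k_{\ge0}:\ \sum_l a_l\big(g(P_l)-g(T)/k\big)=0\Big\}.$$
This cone is defined by $d+1$ equations, so its extreme rays have at most $d+2$ non-zero coordinates. Write $\mathbf 1=\sum_i a^i$, with each $a^i$ on an extreme ray, and put
$$t^j=\sum_{i:\ a^i_j>0}a^i .$$
Then $0\le t^j\le\mathbf 1$ and $t^j_j=1$. Each $a^i$ occurs in at most $d+2$ of these sums, so $\sum_jt^j\le(d+2)\mathbf 1$.

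Regard $t^j$ as a function on $T$ that is constant on blocks. With $\lambda_j=k^{-1}\sum_lt^j_l\in[0,1]$, we obtain
$$g(t^j)=\lambda_jg(T),\qquad \sum_j\lambda_j\le d+2,\qquad \sum_ju(t^j)\le(d+2)(2\Delta|X|+2\tau k). \tag{3}$$

*Step 2: rounding.* Fix $j$ and start from $t=t^j$. We maintain a partition of $T$ into intervals on which $t$ is constant, initially the blocks.

If more than $d+2$ intervals have values in $(0,1)$, their vectors $(g,u)\in\mathbb R^{d+2}$ are linearly dependent. Move their values along a dependence until one reaches $0$ or $1$. This preserves $g(t)$ and $u(t)$. Repeat until at most $d+2$ intervals are fractional, and call this a *reduction*.

After the first reduction, halve every fractional interval with more than one site, and reduce again. After $\ell$ such stages, $t$ is fractional only on a set $F$ of at most $d+2$ sites. Let $Q=\{v:t_v=1\}$. Integral values never change, so $P_j\subseteq Q$.

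Along the order of $T$, membership of $Q$ can change only at:

* the two ends of a block contained in $Q$;
* the ends of the at most $d+2$ blocks that were fractional after the first reduction;
* the at most $(d+2)\ell$ halving points.

Every short edge between $Q$ and $T\setminus Q$ crosses one of these positions. The quantity $u(Q)$ covers the long edges at $Q$ and the short edges across positions of the first kind. Since $u(Q)\le u(t^j)$,
$$|T\cap\partial Q|\le u(t^j)+(d+2)(\ell+2)\tau. \tag{4}$$
Similarly, $|T\cap\partial P_j|\le u(P_j)\le u(t^j)$.

*Step 3: a feasible completion.* Use $x$ on $Q$, nothing on $F$, and $y$ on the rest of $T$. Costs are non-negative, so by (3) the global cost is at most
$$(1-\lambda_j)c(y)+\lambda_jc(x)\le b.$$
The mean reward is at least $(1-\lambda_j)\mu(y)+\lambda_j\mu(x)-(d+2)$.

Delete the actions on $\partial Q\cup\partial P_j$. By gluing, what remains is feasible. It consists of $x|_{P_j}$ and of actions at sites that stay open when $P_j$ is selected. By (4), the loss from selecting $P_j$ is therefore at most
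$$\lambda_j\big(\mu(y)-\mu(x)\big)+2u(t^j)+(d+2)\big((\ell+2)\tau+1\big).$$
Average over $j$, and apply (2) and (3). ∎

*Proof of Theorem 5.* Let $M$ be the number of rounds that select a random block. Each has $k\ge2$, and so is informative with conditional probability at least $1/2$. Lemma 2 gives $\mathbf EM\le2K\ell$.

In such a round, $L(T)/k$ is the conditional expectation of $L(S)$. Also $L(S)\le\sqrt{|S|I(S)}\le\sqrt{2|S|}$. The selected blocks are disjoint, so summing over these rounds gives
$$\mathbf E\sum L(T)/k\le\mathbf E\sqrt{2nM}\le2\sqrt{Kn\ell}.$$
A good final round with $k\le q$ loses at most $2\beta\sqrt{2qn}$, by (2). Lemmas 2 and 6 now bound the regret by
$$1+2\beta\sqrt{2qn}+(d+2)\Big[4\beta\sqrt{Kn\ell}+2K\ell\Big(\frac{4\Delta|X|}{q}+(\ell+6)\tau+1\Big)\Big].$$
Our choice of $q$ gives $\sqrt{qn}\le\sqrt n+(Kn|X|)^{1/3}$ and $K|X|/q\le(Kn|X|)^{1/3}$. Substituting $\tau$ and using $K\le\sqrt{Kn}$ completes the proof. ∎

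**Remark (linear rewards).** Suppose instead that each action has a known feature vector $\phi\in\mathbb R^K$ and a reward in $[0,1]$ with mean $\langle\theta,\phi\rangle$, where $\|\phi\|\le1$ and $\|\theta\|\le\sqrt K$. Let $\Lambda$ be the identity plus the sum of $\phi\phi^\top$ over past pulls, and use $s_v=\|\phi\|_{\Lambda^{-1}}$. By Theorem 2 of Abbasi-Yadkori *et al.* (2011), with probability at least $1-1/n$ all ridge estimates of the means are accurate to $\beta\|\phi\|_{\Lambda^{-1}}$, where now $\beta=O(\sqrt{K\ell})$. Lemma 2 then holds with $\det\Lambda$ in place of $\prod_i(1+n_i)$. Both upper bounds follow with an extra factor $\sqrt K$.

We next show that neither graph parameter can be improved.

**Theorem 7 (Main result 3).** *For every graph $G$,*
$$R^*(G,2,0)\ge\rho(G)/64\qquad\text{and}\qquad R^*(G,2,2\ell)=\Omega\big(\omega(G)/\ell^{2/3}\big).$$

We use *two-colour problems*. Each site offers a red action and a blue action. For each ordered pair $(u,v)$ of adjacent sites, red at $u$ and blue at $v$ each consume one unit of a local resource with budget one. Thus no red site can be adjacent to a blue site. Global budgets may be added, provided that the all-red and all-blue solutions remain feasible.

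**Lemma 8.** *Consider a two-colour problem and a set $W$ of $w\ge2r$ sites. Suppose that every feasible solution with between $(w/r)^2$ and $w/2$ red sites in $W$ leaves more than $r$ sites empty. Then the actions can be assigned to two arms so that every policy has worst-case regret at least $r/64$.*

*Proof.* Let the red actions in $W$ pull arm 2, and let all other actions pull arm 1. The rewards are Bernoulli, with $\mu_1=1/2$ and $\mu_2=1/2\pm\varepsilon$, where $\varepsilon=r/(8w)\le1/16$.

Consider a solution with $z$ empty sites and $a$ red sites in $W$. Under the minus sign, it falls short of the all-blue solution by $z/2+\varepsilon a$. Under the plus sign, it falls short of the all-red solution by $z/2+\varepsilon(w-a)$.

Let $m=\min\{(w/r)^2,w/2\}$, and let $\mathcal E$ be the event that the agent ends with $a>m$. On $\mathcal E$, either $a>w/2$ or $z>r$, so the shortfall under the minus sign is at least $r/16$. Off $\mathcal E$, the shortfall under the plus sign is at least $\varepsilon w/2=r/16$.

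The event $\mathcal E$ says that arm 2 is pulled more than $\lfloor m\rfloor$ times. It is determined by the first $\lfloor m\rfloor$ rewards of arm 2, together with independent randomness whose law does not depend on the sign. The Kullback–Leibler divergence between the two laws of those rewards is at most
$$m\,\frac{4\varepsilon^2}{1/4-\varepsilon^2}\le17m\varepsilon^2\le\frac{17}{64}.$$
Pinsker's inequality gives $P_-(\mathcal E)+P_+(\mathcal E^c)\ge1/2$. The regret averaged over the two signs is therefore at least $r/64$. ∎

These bounds are *additive*. Place up to $K-1$ such problems on disjoint subgraphs, with no shared resources and a separate uncertain arm for each. Draw the signs independently. The proof applies to each problem conditionally on the other signs, so the total regret is at least the sum of the bounds.

The next lemma uses global budgets to make many separate subgraphs behave as a single rigid one.

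**Lemma 9.** *Suppose that $G$ contains $N=2^p-1$ vertex-disjoint subgraphs $H_j$, where $p\ge1$. Suppose that each $H_j$ has a well-linked set $Y_j$ of size $\gamma\ge1$. Then*
$$R^*(G,2,2p)\ge r/64,\qquad\text{where } r=\tfrac17\min\{\gamma,(nN\gamma)^{1/3}\}.$$

*Proof.* Let $A_{\rm r}$ and $A_{\rm b}$ be the sets of red and blue sites. To *tie* two site sets $P$ and $Q$ is to impose the two global budgets
$$\frac{|A_{\rm r}\cap P|}{|P|}+\frac{|A_{\rm b}\cap Q|}{|Q|}\le1,\qquad \frac{|A_{\rm b}\cap P|}{|P|}+\frac{|A_{\rm r}\cap Q|}{|Q|}\le1.$$
The all-red and all-blue solutions satisfy both.

Arrange the $Y_j$ in levels $0,\dots,p-1$, with $2^i$ sets in level $i$. Tie the union of each level to the union of the next, and tie $V$ to $\bigcup_jY_j$. This uses $2p$ budgets.

Consider a feasible solution with $z\le r$ empty sites, of which $z_j$ lie in $H_j$. Every path from a red site to a blue site contains an empty site. Since $Y_j$ is well linked, one of the colours occurs at most $z_j$ times in $Y_j$. The other then occurs at least $\gamma-2z_j$ times, and we label $Y_j$ with it.

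Let $f_i$ be the fraction of red labels in level $i$. Among the sites of that level, the red fraction is at least $f_i-2z/(\gamma2^i)$. The blue fraction is at least $1-f_i-2z/(\gamma2^i)$. The ties therefore give
$$|f_i-f_{i+1}|\le\frac{6z}{\gamma2^{i+1}}<2^{-(i+1)}.$$
Both fractions are multiples of $2^{-(i+1)}$, so they are equal. As $f_0\in\{0,1\}$, all labels agree.

If the labels are blue, the last tie gives
$$|A_{\rm r}|\le\frac{2zn}{N\gamma}<(n/r)^2.$$
If they are red, it gives $|A_{\rm b}|\le2zn/(N\gamma)\le2n/7$. Since $z\le n/7$, we then have $|A_{\rm r}|>n/2$. So Lemma 8 applies with $W=V$. ∎

*Proof of Theorem 7.* In a two-colour problem, every site of $\partial A_{\rm r}$ is empty. An $r$-rigid set thus satisfies the hypothesis of Lemma 8 with no global budgets. This proves the first inequality.

Since $\rho(G)\ge\sqrt n/2$, it suffices to prove the second with $\omega_0=\omega(G)-\sqrt n$ in place of $\omega(G)$. We may assume that $\omega_0>0$.

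Start with $X=\emptyset$. While a component $H$ of $G-X$ has $\mathrm{tw}(H)>\omega_0/2$, split it by (F1) and add the separator to $X$. At the end $\mathrm{tw}(G-X)\le\omega_0/2$. The definition of $\omega_0$ then gives
$$(n|X|)^{1/3}\ge\omega_0/2. \tag{5}$$

Classify the components that were split by $\lfloor\log_2|V(H)|\rfloor$ and by the largest power of two $\gamma\le\mathrm{tw}(H)+1$. There are at most $\ell^2$ classes. Components in one class are disjoint, because nested components differ in size by a factor of at least two. Each contributes fewer than $2\gamma$ vertices to $X$. Hence some class has at least $|X|/(2\gamma\ell^2)$ members, and its value of $\gamma$ exceeds $\omega_0/4$.

Keep $N=2^p-1$ of these members, with $p$ as large as possible. Then $p\le\ell$ and $N\gamma\ge|X|/(4\ell^2)$. By (F2), each has a well-linked set of size $\gamma$. Lemma 9 and (5) give regret $\Omega(\omega_0/\ell^{2/3})$. ∎

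Without global budgets, a two-colour problem is a maximum-weight independent set problem in a bipartite graph. Its linear relaxation is exact, and it is solvable in polynomial time. The first lower bound is therefore caused by neither an integrality gap nor computational hardness.

## 5 Performance Evaluation

We now evaluate the bounds analytically on particular networks.

**Corollary 10.** *Fix $d\ge0$, and let $2\le K\le n$.*

1. *On planar graphs of bounded degree, $R^*(G,K,d)=\tilde\Theta(\sqrt{Kn})$.*
2. *On the lattice $\{1,\dots,n^{1/D}\}^D$, for fixed $D\ge2$,*
$$R^*(G,K,d)=\tilde\Theta\big(K^{D/(3D-2)}\,n^{(2D-2)/(3D-2)}\big).$$
3. *On every graph of bounded degree, $R^*(G,K,d)=\tilde O(K^{1/3}n^{2/3})$. On bounded-degree expanders, $R^*(G,2,0)=\Omega(n^{2/3})$.*

*Proof.* Take $\sigma=1/2$, $\sigma=1-1/D$ and $\sigma=1$ in the three cases. Put $\alpha=2\sigma/(1+2\sigma)$ and $h=(n/K)^{2/(1+2\sigma)}$. We first find $X$ with
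$$|X|=O(nh^{\sigma-1}),\qquad \mathrm{tw}(G-X)=O(h^\sigma).$$

In case 1, use (F1) to split components until all have at most $h$ vertices. A planar graph on $m$ vertices has treewidth $O(\sqrt m)$, by the separator theorem of Lipton and Tarjan (1979). The split components with sizes in $(2^ih,2^{i+1}h]$ are disjoint, so they contribute $O(n/\sqrt{2^ih})$ vertices to $X$. Summing over $i$ gives the claim.

In case 2, let $X$ consist of the points with a coordinate divisible by $\lceil h^{1/D}\rceil$. The remaining components are boxes of side at most $h^{1/D}$, which have treewidth $O(h^\sigma)$. In case 3, take $X=V$.

In each case, Theorem 5 gives regret $\tilde O(Kh^\sigma)=\tilde O(K^{1-\alpha}n^\alpha)$.

For the lower bound in case 1, partition $V$ into $K-1$ parts of size $\Omega(n/K)$. Each part is $\Omega(\sqrt{n/K})$-rigid in its induced subgraph, and the bounds of Lemma 8 add.

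Lattices (Bollobás and Leader 1991) and expanders (by definition) satisfy $|\partial S|\ge c|S|^\sigma$ whenever $|S|\le n/2$, for a constant $c>0$. So $V$ is $r$-rigid if $r\le n/2$ and $c(n/r)^{2\sigma}>r$. This gives $\rho(G)=\Omega(n^\alpha)$ and settles case 3. In case 2, apply this bound to $K-1$ disjoint subcubes of size $\Omega(n/K)$, and add. ∎

**Unbounded degrees.** Suppose that $V$ has an order in which every prefix has at most $b$ outside neighbours. Let $r\ge\max\{b,2\sqrt n\}$ and $|W|\ge2r$. Then $\lceil(|W|/r)^2\rceil\le|W|/2$, so a prefix containing exactly $\lceil(|W|/r)^2\rceil$ sites of $W$ satisfies (1). Hence $\rho(G)\le\max\{b,2\sqrt n\}$.

For a planar graph, the dissection order has $b=O(\sqrt n)$, because the bounds on the separator sizes decrease geometrically. Thus every planar graph has minimax regret $\tilde\Theta(\sqrt n)$ for fixed $K$ and $d=0$. At the other extreme, the vertex set of a complete graph is $(n/3)$-rigid, so its regret is linear.

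The factor $K$ in Theorem 1 is also necessary. For $K-1$ disjoint cliques of size $m\ge K$, we have $\rho(G)=O(m)$, while additivity gives regret $\Omega(Km)$.

**Global knapsacks can change the exponent.** Let $G$ consist of a bounded-degree expander on $\Theta(n^{3/4})$ sites, with all other sites isolated. When $d=0$, the agent can treat the two parts separately. Corollary 10 then gives
$$R^*(G,2,0)=\tilde\Theta(n^{1/2}).$$
However, the expander has treewidth $\Theta(n^{3/4})$. Apply Lemma 9 with $p=1$, and Theorem 5 with $X$ equal to the expander. Together they give
$$R^*(G,2,2)=\tilde\Theta(n^{7/12}).$$
Two global budgets with no edges also permit regret $\tilde O(\sqrt n)$, by Theorem 5. The larger exponent therefore comes from the interaction between the knapsacks and the network.

## 6 Conclusions

We have determined the cost of learning while building a single solution of a packing problem. For a fixed number of arms and up to logarithmic factors, it is $\rho(G)$ on every graph when all budgets are local. It is $\omega(G)$ on every bounded-degree graph when $2\ell$ global budgets are allowed. Optimistic re-solving attains both rates when the agent commits to suitably chosen regions of its plan.

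Three questions remain open. First, for $0<d<2\ell$, our general bounds only place the regret on a bounded-degree graph between $\rho(G)$ and $\omega(G)$, and the degree assumption remains to be removed. Second, $R^*$ is a worst case over the costs compatible with a graph, so particular constraints, such as bipartite matching, may permit smaller regret. Third, the dependence on $K$ is tight on lattices and bounded-degree planar graphs, but we have not determined it for every graph.
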